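# Linear Speedup without an Honest Majority: Near-Optimal Byzantine-Robust Non-Convex Optimization from Few Trusted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust optimization usually requires most clients to be honest. Methods that drop this requirement validate client updates on trusted data, but their guarantees do not improve on training with the trusted data alone. We show that the full benefit of collaboration survives a Byzantine majority. Suppose that only $h$ of $n$ clients are honest and the others collude arbitrarily. We propose Clip-Audit, which combines clipped gradient differences, reputation weights, and consistency checks across batch sizes. For smooth non-convex objectives with bounded gradient variance, it finds an $\varepsilon$-stationary point using $O(\varepsilon^{-4}/h)+\widetilde O(\varepsilon^{-2}\log(en/h))$ stochastic gradients per client and only $\widetilde O(\varepsilon^{-2}\log(en/h))$ trusted ones. The leading term is optimal even for a server that knows which clients are honest. The attackers enter only through a logarithm in a lower-order term. We prove that this logarithm is necessary, and give a second, computationally inefficient method that matches our lower bound on trusted samples up to a constant factor in the noise-dominated regime.

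## 1 Introduction

The main reason to distribute stochastic optimization is to share the cost of sampling. One machine needs order $\varepsilon^{-4}$ stochastic gradients to find an $\varepsilon$-stationary point of a smooth non-convex function (Ghadimi and Lan, 2013; Arjevani et al., 2023). With $h$ reliable clients, each needs only order $\varepsilon^{-4}/h$. This is called *linear speedup*. In an open system, however, clients may be Byzantine and send arbitrary messages (Blanchard et al., 2017). An attacker who can create identities cheaply can outnumber the honest clients by any factor.

Most of the theory assumes an honest majority, and without one some trusted information is necessary. A well-known line of work therefore gives the server a small source of clean data, which it uses to screen updates (Xie et al., 2019, 2020; Cao and Lai, 2019; Cao et al., 2021). This makes validation the bottleneck. Checking that one step is a descent step takes order $\varepsilon^{-2}$ trusted samples, and there are order $\varepsilon^{-2}$ steps. A server that checks each step separately spends as much as it would by training alone. This leaves the following question:

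> *When almost all clients are Byzantine, can a server with few trusted samples still obtain linear speedup from the honest ones, and how many trusted samples does it need?*

**Main Contributions.** We answer the first part affirmatively and give nearly matching bounds for the second.

- We introduce Clip-Audit, which attains linear speedup in $h$ for every $n\ge h$. The server needs $\widetilde O(\varepsilon^{-2}\log(en/h))$ trusted gradients and $O(nd)$ time per round. The analysis uses only smoothness and bounded variance, and the attackers may see the trusted samples (Theorem 5.1).
- We show that the leading term is optimal. Without an honest majority, $\Omega(\varepsilon^{-2}\log(n/h))$ trusted gradients are necessary for small $\varepsilon$, even if clients have unlimited data (Theorem 5.2).
- We remove the remaining logarithms from the trusted sample count with an exponential-time method (Theorem 5.4). With an honest majority, we also obtain linear speedup using no trusted data (Corollary 5.5).

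## 2 Related Works

**Honest Majority.** Let $\beta=1-h/n$. Alistarh et al. (2018) gave nearly tight rates for convex problems. For non-convex problems, the per-client bounds of Allen-Zhu et al. (2021) and Karimireddy et al. (2021) contain terms of order $\beta^2\varepsilon^{-4}$ and $\beta\varepsilon^{-4}$, respectively. These do not decrease as clients are added at a fixed $\beta$. Shi et al. (2025) show that a term of the second kind is unavoidable when the server sees the reports only through a worst-case robust aggregator. Our algorithms lie outside that class.

**Byzantine Majority.** Zeno and Zeno++ (Xie et al., 2019, 2020), the method of Cao and Lai (2019), and FLTrust (Cao et al., 2021) compare updates with trusted data. ByGARS (Regatti et al., 2020) uses such data to learn reputations. MeritFed (Tupitsa et al., 2024) obtains linear speedup provided that its aggregation weights nearly minimize the target loss at every step, which requires accurate validation throughout. To our knowledge, no earlier analysis improves on the server's stand-alone $\varepsilon^{-4}$ complexity against an arbitrary Byzantine majority once all trusted evaluations are counted.

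**Learning from Untrusted Sources.** Charikar et al. (2017) introduced semi-verified learning, which combines a small clean dataset with a large, mostly corrupted one. Goldwasser et al. (2021) showed that verification can be cheaper than learning. Kane et al. (2024) showed that remembering who supplied each report limits the total damage from a malicious minority over many estimation tasks. Our results are related to all three.

*Table 1: Stochastic gradients needed for $\varepsilon$-stationarity, with $L,\Delta,\sigma$ fixed and $\ell=\log(en/h)$. The lower bounds assume that $\varepsilon$ is small and $n/h\le\mathrm{poly}(1/\varepsilon)$. The client lower bound also assumes $o(\varepsilon^{-4})$ trusted samples.*

| Method | Per client | Trusted | Byzantine fraction |
|---|---|---|---|
| SGD on the server | $0$ | $O(\varepsilon^{-4})$ | any |
| Allen-Zhu et al. (2021), bounded noise | $\widetilde O((1/n+\beta^2)\varepsilon^{-4})$ | $0$ | minority |
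| Karimireddy et al. (2021); Shi et al. (2025) | $\widetilde O((1/n+\beta)\varepsilon^{-4})$ | $0$ | minority |
| **Theorem 5.1** | $O(\varepsilon^{-4}/h)+\widetilde O(\ell\varepsilon^{-2})$ | $\widetilde O(\ell\varepsilon^{-2})$ | any |
| **Theorem 5.4**, inefficient | $O(\varepsilon^{-4}/h)+\widetilde O(\ell\varepsilon^{-2})$ | $O(\ell\varepsilon^{-2})$ | any |
| **Theorem 5.2**, lower bounds | $\Omega(\varepsilon^{-4}/h)$ | $\Omega(\ell\varepsilon^{-2})$ | at least $1/2$ |

## 3 Preliminaries

**Problem Formulation.** A server starts from $x^0\in\mathbb R^d$ and seeks a point at which $\|\nabla f\|$ is small. It communicates with $n$ clients. An unknown, fixed set $\mathcal H$ of $h\ge1$ clients follows the protocol. The server knows $h$. A lower bound on the number of honest clients is enough, since any surplus can be counted as Byzantine.

The other clients send arbitrary vectors. They know $f$ and the algorithm. They see every sample drawn so far, including those drawn in the current round by the server and the honest clients. They do not see future samples.

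**Assumptions.**

**Assumption 3.1.** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$. Moreover, $f(x^0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 3.2.** The server and the honest clients can call a stochastic gradient oracle. A call at $x$ uses fresh, independent randomness and returns a vector $\hat\nabla$ with
$$\mathbb E\hat\nabla=\nabla f(x),\qquad \mathbb E\|\hat\nabla-\nabla f(x)\|^2\le\sigma^2,$$
where $\sigma>0$.

We call the server's samples *trusted*. We write $M$ for their number, and $m$ for the number of samples drawn by each honest client. Throughout, $0<\varepsilon^2\le L\Delta$, logarithms are natural unless a base is shown, and
$$\ell=\log(en/h)\ge1.$$

**Definition 3.3.** A protocol is *$\varepsilon$-successful with budgets $(m,M)$* if it never exceeds these budgets and, for every instance and adversary as above, outputs $\hat x$ satisfying $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$.

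The protocol may be any randomized interactive procedure, and different parties may query different points.

## 4 Algorithm Design

Clip-Audit maintains an iterate $x$ and a probability vector $w$ over the clients. It runs in *episodes*. Each episode queries the same point at increasing *levels* $j=0,1,\dots,J$, using one communication round per level.

The parameters are
$$a=\frac{\varepsilon}{100},\qquad \gamma=\frac aL,\qquad K=\Big\lceil\frac{L\Delta}{a^2}\Big\rceil,\qquad J=\min\{j\ge1:4^j\ge Kj^2\},$$
and, for $0\le j\le J$,
$$v_j=\frac{4Ka^2}{4^j\ell},\qquad \delta_j=a\max\{2^{-j/2},1/J\},\qquad \tau_j=\frac{v_j}{\delta_j},\qquad \eta_j=\frac1{12\tau_j},$$
$$\theta_j=\frac a2+18\sum_{k=0}^j\delta_k,\qquad b_j=\Big\lceil\frac{4\sigma^2}{v_j}\Big\rceil,\qquad B_j=\max\Big\{b_j,\Big\lceil\frac{\sigma^2}{h\delta_j^2}\Big\rceil\Big\}.$$
Let $\operatorname{clip}_\tau$ denote projection onto the Euclidean ball of radius $\tau$ centered at the origin.

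> **Algorithm 1: Clip-Audit**
>
> Initialize $x=x^0$ and $w_i=1/n$ for all $i$.
>
> 1. Start an episode: set $j=0$ and $y_i^{-1}=0$ for all $i$.
> 2. The server averages $b_j$ fresh samples at $x$ to get $c^j$. Each client sends a vector $r_i^j$, which for an honest client is the average of $B_j$ fresh samples at $x$.
> 3. Set $y_i^j=\operatorname{clip}_{\tau_j}(r_i^j-c^j)$ and $g^j=c^j+\sum_iw_iy_i^j$.
> 4. If $\|g^j\|\ge\theta_j$:
>    - set $u=g^j/\|g^j\|$ and $s_i=\eta_j\langle u,\,y_i^j-y_i^{j-1}\rangle$;
>    - replace each $w_i$ by $w_i\exp(-s_i-s_i^2)$ and normalize;
>    - if $j=0$, replace $x$ by $x-\gamma u$;
>    - go to step 1.
> 5. If $j<J$, increase $j$ by one and go to step 2. Otherwise, return $\hat x=x$.

**Clipping.** At low levels, the trusted estimate $c^j$ is generally too noisy to validate a step. It serves only as a center for clipping. Because we clip differences from this center, the bias depends on the noise and not on the size of the gradient. Centered clipping is due to Karimireddy et al. (2021), and He et al. (2022) use a party's own vector as the center.

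**Reputation Weights.** At level zero, the update favors clients who promise *less* progress along $u$. If the step makes real progress, the objective falls. If it does not, the honest clients promised less than the weighted average, and they gain weight. The server never needs to know which case occurred. The quadratic correction comes from second-order expert algorithms (Cesa-Bianchi et al., 2007; Steinhardt and Liang, 2014). Hopkins et al. (2020) also use multiplicative weights for robust estimation.

**Audits.** Attackers can instead stall by claiming that the gradient is small. The server then asks again with a larger batch and a slightly higher threshold. If the aggregate now crosses the threshold, the weighted population has contradicted its previous report. Honest reports are consistent on average, so the honest clients again gain weight. If the aggregate stays small through level $J$, the trusted estimate is accurate enough to justify stopping. Comparing estimates at adjacent accuracies is reminiscent of Lepski's method (Lepski, 1990).

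## 5 Theoretical Analysis

The analysis uses the Lyapunov function
$$\Phi(x,w)=D(w)+\frac{\eta_0}{\gamma}\big(f(x)-f^\star\big),\qquad D(w)=\frac1h\sum_{i\in\mathcal H}\log\frac1{hw_i}.\tag{1}$$
Here $D(w)\ge0$ is the Kullback–Leibler divergence of the uniform distribution on $\mathcal H$ from $w$. Its initial value is $\log(n/h)$, and this is the only way in which the number of attackers enters the proof. All proofs are in the appendix.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. For every $n\ge h\ge1$ and every adversary, Clip-Audit stops almost surely and satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. It uses $O(L\Delta/\varepsilon^2)$ rounds in expectation, and*
$$\mathbb EM=O\Big(\frac{L\Delta+\sigma^2\ell J^2}{\varepsilon^2}\Big),\qquad \mathbb Em=O\Big(\frac{L\Delta\sigma^2}{h\varepsilon^4}+\frac{L\Delta+\sigma^2\ell J^2}{\varepsilon^2}\Big),$$
*where $J=O(\log(2L\Delta/\varepsilon^2))$. A truncated version is $\varepsilon$-successful with budgets of the same order.*

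When $\sigma^2\ge h\varepsilon^2$, the term $L\Delta\sigma^2/(h\varepsilon^4)$ dominates the client cost as long as $\ell=O(K/(hJ^2))$. Linear speedup therefore persists even when $n/h$ is exponential in $K/(hJ^2)$.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c\sqrt{L\Delta}$, and consider a protocol that is $\varepsilon$-successful with budgets $(m,M)$ in every dimension.*

*(i) The budgets satisfy $hm+M+1\ge cL\Delta\sigma^2/\varepsilon^4$.*

*(ii) If $n\ge2h$, then for every value of $m$,*
$$M\ge\frac{\sigma^2}{12\varepsilon^2}\log\min\Big\{\Big\lfloor\frac nh\Big\rfloor,\Big\lfloor\frac{L\Delta}{8\varepsilon^2}\Big\rfloor\Big\}.$$

Part (i) is a direct consequence of Arjevani et al. (2023). Setting $m=M$ in the two theorems describes a participant who has the same budget as its peers and trusts only itself.

**Corollary 5.3.** *Let $n\ge2h$, $L\Delta\le\sigma^2$, and $\varepsilon\le c\sqrt{L\Delta}$. The smallest common budget of an $\varepsilon$-successful protocol is*
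$$\Theta\Big(\frac{L\Delta\sigma^2}{h\varepsilon^4}\Big)+\widetilde\Theta\Big(\frac{\sigma^2}{\varepsilon^2}\Big),$$
*where $\widetilde\Theta$ hides logarithmic factors in $n/h$ and $L\Delta/\varepsilon^2$.*

**Comparison to Prior Work.** A server working alone pays the *product* of the number of steps, $L\Delta/\varepsilon^2$, and the cost of one accurate gradient, $\sigma^2/\varepsilon^2$. So does a server that validates each step separately. With Clip-Audit it pays their *sum*, up to logarithms. The product is divided among the honest clients, with no logarithmic loss and no dependence on the Byzantine fraction.

**Main Challenges in the Analysis.** Attackers choose when audits occur, and they may trigger one exactly when the honest samples are unusually noisy. We therefore bound each update for every outcome of the noise, and charge it for the noise of all rounds in its episode. We also need expensive audits to be rare. The parameters make the gain in reputation grow geometrically with the level, so that the last level of an episode pays for all the earlier ones.

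### 5.1 Convergence in Special Cases

**Scarce Trusted Data.** With unlimited server computation, the factor $J^2$ can be removed from $M$.

**Theorem 5.4.** *Under Assumptions 3.1 and 3.2, there is a protocol with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ and deterministic budgets*
$$M=O\Big(\frac{L\Delta+\sigma^2\ell}{\varepsilon^2}\Big),\qquad m=O\Big(\frac{L\Delta\sigma^2}{h\varepsilon^4}+\frac{L\Delta\log(2h)+\sigma^2\ell\log^3(2h)}{\varepsilon^2}\Big).$$

Running it with accuracy $\varepsilon/4$ gives an $\varepsilon$-successful protocol by Markov's inequality. Suppose that $L\Delta=O(\sigma^2)$, $\varepsilon\le c\sqrt{L\Delta}$, and $2\le n/h\le(L\Delta/\varepsilon^2)^{O(1)}$. By Theorem 5.2(ii), the optimal number of trusted samples is then
$$\Theta\Big(\frac{\sigma^2}{\varepsilon^2}\log\frac nh\Big),$$
and it is attained together with linear speedup.

**Honest Majority without Trusted Data.** The center $c^j$ need not be unbiased or independent of the reports. With an honest majority, it can be computed from the reports themselves.

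**Corollary 5.5.** *Let $h>n/2$ and $\rho=h/(2h-n)$. A variant of Clip-Audit with $M=0$ satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ and*
$$\mathbb Em=O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta+\rho\sigma^2J^2}{\varepsilon^2}\Big).$$

## 6 Conclusion and Limitations

A Byzantine majority does not prevent linear speedup in smooth non-convex optimization, and the cost of additional attackers is logarithmic. Several limitations remain:

1. Honest parties share one objective, and the honest set is fixed in advance.
2. We do not know whether the factor $J^2$ is needed by efficient methods.
3. Our lower bound on $M$ does not cover the term $L\Delta/\varepsilon^2$, and it stops growing once $n/h$ exceeds order $L\Delta/\varepsilon^2$.
4. The algorithms use $L,\Delta,\sigma$ and a lower bound on $h$. Their constants are not optimized, and we report no experiments.

# Appendix

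## A Notation

Write $\operatorname{avg}_{\mathcal H}$ for the average over $i\in\mathcal H$. For a round at point $x$ and level $j$, define
$$\bar g^j=c^j+\operatorname{avg}_{\mathcal H}y_i^j,\qquad N_j=\|\operatorname{avg}_{\mathcal H}r_i^j-\nabla f(x)\|,$$
$$V_j=\operatorname{avg}_{\mathcal H}\|r_i^j-c^j\|^2,\qquad Z_j=N_j+V_j/\tau_j.$$
The *price* of the round is the deterministic number
$$\kappa_j=\delta_j/\tau_j=\delta_j^2/v_j.$$
Whether a round takes place, its level, and its query point are all determined by the history before it.

## B Useful Lemmas

**Lemma B.1 (Parameters).** *The following hold.*

1. *For $1\le j\le J$, we have $\tau_{j-1}\le4\tau_j$ and $\kappa_j\ge2\kappa_{j-1}$. In particular, $\sum_{k\le j}\kappa_k\le2\kappa_j$.*
2. *We have $\kappa_0=\ell/(4K)$ and $\ell/4\le\kappa_J\le9\ell/8$.*
3. *We have $v_J\le4a^2$, $\tau_J\le4a$, $\theta_J\le80a$, and $J\le\log_2K+2$.*
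4. *The initial value $\Phi^0$ of (1) satisfies $12\Phi^0\le13\ell$.*

*Proof.* Item 1 follows from $v_{j-1}=4v_j$ and $2^{-1/2}\le\delta_j/\delta_{j-1}\le1$.

For item 2, $\delta_0=a$ gives the value of $\kappa_0$. Minimality of $J$ gives $KJ^2\le4^J\le4KJ^2$. Since $j^2/2^j\le9/8$ for every positive integer $j$, we have $a^2/J^2\le\delta_J^2\le9a^2/(8J^2)$. Substitute these bounds into $\kappa_J=\delta_J^24^J\ell/(4Ka^2)$.

For item 3, $v_J\le4a^2/J^2$, and hence $\tau_J\le4a/J$. Also,
$$\theta_J\le\frac a2+18a\Big(\frac1{1-2^{-1/2}}+1\Big)\le80a.$$
The bound on $J$ follows from $4^j/j^2\ge(8/9)2^j$.

For item 4, $\eta_0/\gamma=\ell L/(48Ka^2)$. Thus $\Phi^0\le\log(n/h)+\ell/48\le49\ell/48$. ∎

**Lemma B.2 (Honest reports).** *In every round,*
$$\|\bar g^j-\nabla f(x)\|\le N_j+\frac{V_j}{4\tau_j},\qquad \operatorname{avg}_{\mathcal H}\|y_i^j\|^2\le V_j.\tag{2}$$
*Conditionally on the history before the round,*
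$$\mathbb E\|c^j-\nabla f(x)\|^2\le v_j/4,\qquad \mathbb E[Z_j/\tau_j]\le2\kappa_j.\tag{3}$$

*Proof.* For every $y$, we have $\|\operatorname{clip}_\tau(y)\|\le\|y\|$ and
$$\|\operatorname{clip}_\tau(y)-y\|=(\|y\|-\tau)_+\le\|y\|^2/(4\tau).$$
Averaging over $\mathcal H$ gives (2).

The first bound in (3) holds because $\sigma^2/b_j\le v_j/4$. Independence of the honest samples gives $\mathbb EN_j\le\sigma/\sqrt{hB_j}\le\delta_j$. Furthermore,
$$\mathbb EV_j\le2\sigma^2/B_j+2\,\mathbb E\|c^j-\nabla f(x)\|^2\le v_j.$$
Hence $\mathbb EZ_j\le\delta_j+v_j/\tau_j=2\delta_j$. ∎

**Lemma B.3 (Weight update).** *If $|s_i|\le1/2$ for all $i$ and $w_i^+\propto w_i\exp(-s_i-s_i^2)$, then*
$$D(w^+)-D(w)\le\operatorname{avg}_{\mathcal H}s_i-\sum_iw_is_i+\operatorname{avg}_{\mathcal H}s_i^2.$$

*Proof.* The left side equals
$$\operatorname{avg}_{\mathcal H}(s_i+s_i^2)+\log\sum_iw_ie^{-s_i-s_i^2}.$$
For $|s|\le1/2$, we have $e^{-s-s^2}\le1-s$. The logarithm is therefore at most $\log(1-\sum_iw_is_i)\le-\sum_iw_is_i$. ∎

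## C Descent Lemma

**Lemma C.1.** *Suppose an episode ends with an update at level $j$, changing the Lyapunov function from $\Phi$ to $\Phi^+$. For every realization of the samples and Byzantine messages,*
$$12(\Phi^+-\Phi)\le\sum_{k=0}^j\Big(\frac{4Z_k}{\tau_k}-9\kappa_k\Big).\tag{4}$$

*Proof.* By Lemma B.1, every client satisfies $\|y_i^j-y_i^{j-1}\|\le5\tau_j$. Thus $|s_i|\le5/12$, and Lemma B.3 applies. The weights are fixed during the episode, so at each of its levels $k$,
$$\operatorname{avg}_{\mathcal H}y_i^k-\sum_iw_iy_i^k=\bar g^k-g^k.\tag{5}$$

*Case $j=0$.* We have $\langle u,g^0\rangle\ge\theta_0$. Lemma B.3, (2), and (5) give
$$
\begin{aligned}
D(w^+)-D(w)&\le\eta_0\langle u,\bar g^0-g^0\rangle+\eta_0^2V_0\\
&\le\eta_0\Big(\langle u,\nabla f(x)\rangle-\theta_0+N_0+\frac{V_0}{4\tau_0}+\frac{V_0}{12\tau_0}\Big).
\end{aligned}
$$
By smoothness and $L\gamma=a$,
$$\frac{\eta_0}\gamma\big(f(x-\gamma u)-f(x)\big)\le\eta_0\Big(-\langle u,\nabla f(x)\rangle+\frac a2\Big).$$
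The gradient terms cancel when we add these inequalities. Since $\theta_0=a/2+18\delta_0$,
$$\Phi^+-\Phi\le\eta_0(Z_0-18\delta_0).\tag{6}$$

*Case $j\ge1$.* The iterate does not change. The threshold was crossed at level $j$ but not at level $j-1$, so
$$\langle u,g^j-g^{j-1}\rangle\ge\|g^j\|-\|g^{j-1}\|\ge\theta_j-\theta_{j-1}=18\delta_j.$$
Both levels query the same point, so (2) gives
$$\langle u,\bar g^j-\bar g^{j-1}\rangle\le N_j+N_{j-1}+\frac{V_j}{4\tau_j}+\frac{V_{j-1}}{4\tau_{j-1}}.$$
Using $\tau_{j-1}\le4\tau_j$,
$$\operatorname{avg}_{\mathcal H}s_i^2\le2\eta_j^2(V_j+V_{j-1})\le\eta_j\Big(\frac{V_j}{6\tau_j}+\frac{2V_{j-1}}{3\tau_{j-1}}\Big).$$
Insert these three bounds into Lemma B.3 using (5). Since $1/4+2/3<1$,
$$\Phi^+-\Phi\le\eta_j(Z_j+Z_{j-1}-18\delta_j).\tag{7}$$

Finally, $12\eta_j=1/\tau_j$, and $1/\tau_j\le4/\tau_{j-1}$ for $j\ge1$. Both (6) and (7) therefore imply
$$12(\Phi^+-\Phi)\le4\sum_{k\le j}Z_k/\tau_k-18\kappa_j.$$
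Now use $\sum_{k\le j}\kappa_k\le2\kappa_j$. ∎

## D Proof of Theorem 5.1

**Total Price.** Fix an integer $T$. Over the rounds that take place among the first $T$, let $P_T$ be the sum of the prices, and let $W_T$ be the sum of the quantities $Z_j/\tau_j$. Conditioning on the history before each round and applying (3) gives
$$\mathbb EW_T\le2\,\mathbb EP_T<\infty.$$

At most one episode among these rounds has not ended in an update. Its price is at most $2\kappa_J\le9\ell/4$. Sum (4) over the other episodes. Since $\Phi\ge0$ and every $Z_j\ge0$,
$$0\le13\ell+4W_T-9\Big(P_T-\frac{9\ell}4\Big).$$
Taking expectations gives $\mathbb EP_T\le34\ell$. By monotone convergence, the price $P$ of the entire run satisfies
$$\mathbb EP\le34\ell.\tag{8}$$

**Rounds and Samples.** Each round has price at least $\kappa_0$. There are thus at most $4KP/\ell$ rounds, and at most $136K$ in expectation. In particular, the algorithm stops almost surely.

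Since $\delta_j\ge a/J$,
$$b_j\le1+\frac{4\sigma^2\kappa_j}{\delta_j^2}\le1+\frac{4\sigma^2J^2}{a^2}\kappa_j.$$
Since $\delta_j\ge a2^{-j/2}$ and $\kappa_j\ge2^j\kappa_0$,
$$B_j\le1+\frac{4\sigma^2J^2}{a^2}\kappa_j+\frac{\sigma^2}{ha^2}\cdot\frac{\kappa_j}{\kappa_0}.$$
Summing over the rounds yields
$$M\le\frac{4P}\ell\Big(K+\frac{\sigma^2\ell J^2}{a^2}\Big),\qquad m\le\frac{4P}\ell\Big(K+\frac{\sigma^2\ell J^2}{a^2}+\frac{K\sigma^2}{ha^2}\Big).\tag{9}$$
Together with (8) and $K=O(L\Delta/\varepsilon^2)$, this proves the sample bounds.

**Accuracy.** In the last round, $\|g^J\|<\theta_J$ and $\|g^J-c^J\|\le\tau_J$. By Lemma B.1,
$$\|\nabla f(\hat x)\|\le84a+\|c^J-\nabla f(\hat x)\|.$$
The adversary can influence which round is last. We therefore bound the squared error of the last center by the sum of the squared errors of *all* level-$J$ centers. The expected number of such rounds is at most $\mathbb EP/\kappa_J\le136$. By (3), the expected sum is at most $136v_J/4\le136a^2$. Hence
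$$\mathbb E\|\nabla f(\hat x)\|\le(84+\sqrt{136})\,a\le\varepsilon.$$

**Hard Budgets.** Run the algorithm with accuracy $\varepsilon/8$, and abort before any round that would raise the total price above $272\ell$. By Markov's inequality, an abort has probability at most $1/8$. So does the event that the untruncated run outputs a point with gradient norm above $\varepsilon$. The truncated protocol is therefore $\varepsilon$-successful, and (9) gives its budgets. ∎

## E Proof of Theorem 5.2

**Part (i).** We use the following result, established in Theorem 3 of Arjevani et al. (2023) and its proof. There is an absolute constant $c>0$ such that, for $\varepsilon\le c\sqrt{L\Delta}$ and sufficiently large dimension, some distribution over instances satisfying Assumptions 3.1 and 3.2 has this property: for every randomized algorithm, with probability at least $1/2$, each of its first $cL\Delta\sigma^2/\varepsilon^4$ query points has gradient norm greater than $\varepsilon$.

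Let the Byzantine clients send zeros. One machine can then simulate the protocol with $hm+M$ oracle calls and make one more call at its output. This proves (i).

**Part (ii).** Decrease $c$ if necessary so that $c\le1/4$. Then
$$S=\min\{\lfloor n/h\rfloor,\lfloor L\Delta/(8\varepsilon^2)\rfloor\}\ge2.$$
For $k=1,\dots,S$, let $z_k=4k\varepsilon/L$ and define $f_k:\mathbb R\to\mathbb R$ by
$$f_k(z_k)=0,\qquad f_k'(x)=\operatorname{clip}_{2\varepsilon}\big(L(x-z_k)\big).$$
Each $f_k$ is nonnegative and $L$-smooth. With $x^0=0$, we have $f_k(x^0)\le2\varepsilon z_k\le\Delta$. The sets $\{x:|f_k'(x)|\le\varepsilon\}$ are disjoint intervals. The oracle adds $\mathcal N(0,\sigma^2)$ noise.

Choose $S$ disjoint groups of $h$ clients. Group $k$ always behaves as honest clients would for $f_k$, and any remaining clients send zeros. This behavior is admissible for every $f_k$, with group $k$ as the honest set.

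Let $\mathbb P_k$ be the law of the execution when the server's oracle corresponds to $f_k$. Let $\mathbb P_0$ be the law when that oracle returns pure $\mathcal N(0,\sigma^2)$ noise. These executions differ only in the conditional laws of the server's at most $M$ oracle answers. Since $|f_k'|\le2\varepsilon$, the chain rule gives
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_0)\le2M\varepsilon^2/\sigma^2.$$

Let $A_k$ be the event that the protocol outputs an $\varepsilon$-stationary point of $f_k$. These events are disjoint, so some $k$ has $\mathbb P_0(A_k)\le1/S$. On the other hand, $\mathbb P_k(A_k)\ge3/4$. Data processing and monotonicity of the binary divergence give
$$\frac{2M\varepsilon^2}{\sigma^2}\ge\frac34\log\frac{3S}4+\frac14\log\frac{S}{4(S-1)}\ge\frac16\log S.$$
For the last inequality, the middle expression exceeds $0.13$ when $S=2$, and is at least $\frac34\log S-0.57$ when $S\ge3$. ∎

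## F Proofs in Special Cases

### F.1 Proof of Theorem 5.4

The server uses its samples to weight single clients. The reports of each single client are used to weight pairs, those of each pair to weight quadruples, and so on. The following lemma controls one such stage. It is a be-the-leader argument (Kalai and Vempala, 2005), combined with a covariance bound in the spirit of Leung and Barron (2006).

**Lemma F.1.** *Let $\mathcal A^\star\subseteq\mathcal A$ be finite nonempty sets. At each step $t=1,\dots,K$, the history determines a bounded vector $\mu_t$ and vectors $u_{A,t}$ in the unit ball, one for each $A\in\mathcal A$. Then $z_t$ is drawn with conditional mean $\mu_t$ and conditional variance at most $s^2$. Starting from the uniform distribution $\pi_0$, set*
$$\pi_t(A)\propto\pi_{t-1}(A)e^{\eta\langle u_{A,t},z_t\rangle},\qquad u_t=\sum_A\pi_t(A)u_{A,t}.$$
*Then*
$$\mathbb E\sum_t\langle u_t,\mu_t\rangle\ge\operatorname{avg}_{A\in\mathcal A^\star}\mathbb E\sum_t\langle u_{A,t},\mu_t\rangle-\frac1\eta\log\frac{|\mathcal A|}{|\mathcal A^\star|}-\eta Ks^2.$$

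*Proof.* Let $\psi_t(z)=\eta^{-1}\log\sum_A\pi_{t-1}(A)e^{\eta\langle u_{A,t},z\rangle}$. This function is convex, with $\psi_t(0)=0$ and $\nabla\psi_t(z_t)=u_t$. Hence $\langle u_t,z_t\rangle\ge\psi_t(z_t)$. Telescoping, restricting the sum to $\mathcal A^\star$, and applying Jensen's inequality gives
$$\sum_t\psi_t(z_t)\ge\operatorname{avg}_{A\in\mathcal A^\star}\sum_t\langle u_{A,t},z_t\rangle-\frac1\eta\log\frac{|\mathcal A|}{|\mathcal A^\star|}.$$
In expectation, $z_t$ can be replaced by $\mu_t$ on the right.

The Hessian of $\psi_t$ is $\eta$ times the covariance of a distribution on the unit ball, so $\nabla\psi_t$ is $\eta$-Lipschitz. Since $\nabla\psi_t(\mu_t)$ is determined before $z_t$ is drawn,
$$\mathbb E\langle u_t,z_t-\mu_t\rangle=\mathbb E\langle\nabla\psi_t(z_t)-\nabla\psi_t(\mu_t),\,z_t-\mu_t\rangle\le\eta s^2.$$
Combining these inequalities proves the lemma. ∎

**Protocol.** Keep $a,\gamma,K$ from Section 4, and set
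$$I=\lfloor\log_2h\rfloor,\qquad p=\Big\lceil\frac{\sigma^2}{ha^2}\Big\rceil,\qquad q=\Big\lceil\frac{(I+1)^2\ell\sigma^2}{Ka^2}\Big\rceil,\qquad q_0=\Big\lceil\frac{\ell\sigma^2}{Ka^2}\Big\rceil.$$
Start from $x_1=x^0$. At step $t$, process the stages $j=I,I-1,\dots,0$ in this order, requesting each stage's reports only after the previous stage has finished.

At stage $j$, clients report fresh batch averages at $x_t$. The batch size is $p$ if $j=I$, and $q$ otherwise. For every ordered tuple $A\in[n]^{2^j}$, let $z_{A,t}$ be the average of its members' reports, counting repetitions. The server computes a vector $u_{A,t}$ for each tuple:

- At stage $I$, it sets $u_{A,t}=z_{A,t}/\|z_{A,t}\|$, or zero if $z_{A,t}=0$.
- At stage $j<I$, it runs a separate copy of Lemma F.1 for each $A$. That copy has index set $[n]^{2^{j+1}}$, observations $z_{A,t}$, and rate $\eta=(2^j/\sigma)\sqrt{\ell q/K}$. Its output is $u_{A,t}$.

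The server then averages $q_0$ fresh trusted samples. It uses this average in one more copy of Lemma F.1, with index set $[n]$ and rate $\sigma^{-1}\sqrt{\ell q_0/K}$, to obtain $u_t$. It sets $x_{t+1}=x_t-\gamma u_t$. The output $\hat x$ is uniform over $x_1,\dots,x_K$.

**Analysis.** Put $\mu_t=\nabla f(x_t)$, which is bounded because $\|u_t\|\le1$. Define
$$G_j=\operatorname{avg}_{A\in\mathcal H^{2^j}}\mathbb E\sum_t\langle u_{A,t},\mu_t\rangle.$$
Suppose an honest tuple of length $k\le h$ contains client $i$ exactly $k_i$ times, and the batch size is $b$. Then $z_{A,t}$ is conditionally unbiased, with variance at most $(\sigma^2/b)\sum_ik_i^2/k^2$. The average of this bound over $A\in\mathcal H^k$ is
$$\frac{\sigma^2}b\Big(\frac1k+\frac{k-1}{kh}\Big)\le\frac{2\sigma^2}{bk}.\tag{10}$$

At stage $I$, we have $\langle u_{A,t},\mu_t\rangle\ge\|\mu_t\|-2\|z_{A,t}-\mu_t\|$. By (10) and $2^I>h/2$,
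$$G_I\ge\sum_t\mathbb E\|\mu_t\|-\frac{4K\sigma}{\sqrt{ph}}\ge\sum_t\mathbb E\|\mu_t\|-4Ka.$$

For $j<I$, all stage-$(j+1)$ vectors are fixed before the stage-$j$ samples are drawn. Apply Lemma F.1 to each honest tuple, with $\mathcal A^\star=\mathcal H^{2^{j+1}}$, so that $\log(|\mathcal A|/|\mathcal A^\star|)\le2^{j+1}\ell$. Averaging and using (10) gives
$$G_j\ge G_{j+1}-4\sigma\sqrt{K\ell/q}\ge G_{j+1}-\frac{4Ka}{I+1}.$$
For the server's own copy, the lemma gives $\mathbb E\sum_t\langle u_t,\mu_t\rangle\ge G_0-2Ka$. Finally, smoothness gives
$$\sum_t\langle u_t,\mu_t\rangle\le\frac\Delta\gamma+\frac{KL\gamma}2\le\frac32Ka.$$

Together, these inequalities yield $\mathbb E\|\nabla f(\hat x)\|\le(4+4+2+3/2)a\le\varepsilon$. The budgets are $M=Kq_0$ and $m=K(p+Iq)$, which have the stated orders. ∎

### F.2 Proof of Corollary 5.5

In Algorithm 1, use the client batch sizes
$$B_j=\max\big\{\lceil24\rho\sigma^2/v_j\rceil,\ \lceil\sigma^2/(h\delta_j^2)\rceil\big\}.$$
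Choose $c^j$ by a version of Krum (Blanchard et al., 2017). For each report $r_k^j$, let $Q_k$ be the sum of its $h$ smallest squared distances to the reports, including itself. Let $c^j$ be a report minimizing $Q_k$.

Put $U=\sum_{i\in\mathcal H}\|r_i^j-\nabla f(x)\|^2$. Then
$$\min_kQ_k\le\frac1h\sum_{i,k\in\mathcal H}\|r_i^j-r_k^j\|^2\le2U.$$
At least $2h-n$ of the $h$ reports nearest to $c^j$ are honest. Sum the inequality
$$\|c^j-\nabla f(x)\|^2\le2\|c^j-r_i^j\|^2+2\|r_i^j-\nabla f(x)\|^2$$
over these reports to get $(2h-n)\|c^j-\nabla f(x)\|^2\le6U$. Thus, conditionally on the history before the round,
$$\mathbb E\|c^j-\nabla f(x)\|^2\le6\rho\sigma^2/B_j\le v_j/4.$$

This is the only property of the center used in Appendices B–D, so (8) and the accuracy bound still hold. In the bound on $m$ in (9), the term $\sigma^2\ell J^2/a^2$ is multiplied by $6\rho$. Since $h>n/2$ and $\ell\le2$, the claim follows. ∎
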